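# Covering Points by Two Disks: Area and Higher Powers of the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider covering $n$ points in the plane by two disks so as to minimize $r_1^\alpha+r_2^\alpha$, for a fixed rational $\alpha>0$. For $\alpha\le2$, which includes minimum total area, we give an exact real-RAM algorithm with expected time $O(n\log^{O(1)}n\,\log\Phi)$, where $\Phi$ is the spread of the points. For $1<\alpha\le 2$ the best earlier bound we know is near-quadratic and dates from 1991. For every $\alpha>2$, we show that the problem is at least as hard as the decision version of $(\min,+)$-convolution, even for polynomially bounded integer coordinates.

## 1 Introduction

Eppstein [9] used dynamic three-dimensional linear programming to cover a planar point set by two disks, minimizing either the larger radius or the sum of the radii, in expected time $O(n^2\log^2n\log^2\log n)$. He remarked that the same method handles every monotone function of the two radii.

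Both of his examples now have near-linear algorithms. Sharir [12] found the first for the larger radius, and the best bound is $O(n\log n)$ [7]. Abrahamsen et al. [1] found one for the sum; see also [11]. We ask whether the functions between these two extremes are equally easy. The natural ones are the costs $r_1^\alpha+r_2^\alpha$, which are standard when the number of disks is unrestricted [4]. For two disks and $1<\alpha<\infty$ we know of no improvement on [9], even for total area.

Neither known method applies. The algorithm for the sum depends on the optimal disks being disjoint, which fails for $\alpha>1$. The 2-center algorithms [10, 12] arrange candidate partitions in a matrix along which one radius increases and the other decreases, and search for the place where the radii are equal. A sum of powers need not be smallest there.

We borrow that matrix, but study its second differences. For $\alpha\le2$, after suitable pruning, a transformation of the cost makes it a Monge matrix. For $\alpha>2$ the mixed second derivative of the cost can have the opposite sign, and we use this to encode a convolution. Small perturbations also encode arrays in the $k$-center lower bounds of Blank et al. [5].

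### 1.1 New Results

Let $\alpha>0$ be a fixed rational. The *spread* $\Phi$ is the ratio of the largest to the smallest distance between input points; we take $\Phi\ge2$.

- For $\alpha\le2$, we find an optimal cover in expected time $O(n\log^{O(1)}n\,\log\Phi)$, on a real RAM with constant-degree algebraic operations (theorem 1). For polynomially bounded integer coordinates this is $O(n\log^{O(1)}n)$.

- For $\alpha>2$, we reduce the computation of $\min_{i,j}(A_i+B_j+C_{i-j})$, for polynomially bounded integer sequences of length $O(n)$, to covering $O(n)$ points with polynomially bounded integer coordinates (theorem 2).

The second result is a reduction, not an unconditional lower bound. The convolution problem is now known to be truly subquadratic [3], but the best algorithms we know for it, obtained through 3SUM [8, 13], have exponent above $1.9$. Unless it has a near-linear algorithm, the rational exponents $\alpha$ that allow near-linear time on polynomially bounded integer inputs are exactly those with $\alpha\le2$, although the limit $\alpha=\infty$ is easy again.

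## 2 Preliminaries

We put $\beta=\alpha/2$, and let $\tilde O$ hide powers of $\log n$. Disks are closed and may have radius zero.

Let $\operatorname{rad}S$ and $\operatorname{cen}S$ be the radius and center of the smallest disk containing $S$. The center is a convex combination, with positive weights, of at most three points of $S$ on the boundary; these form a *basis*. If a disk with center $c$ and radius $\rho$ contains $S$, averaging squared distances over a basis gives

$$\rho^2\ge(\operatorname{rad}S)^2+|c-\operatorname{cen}S|^2.\tag{1}$$

We also have

$$(\operatorname{rad}S)^2=\max_\lambda\Big(\sum\lambda_z|z|^2-\Big|\sum\lambda_zz\Big|^2\Big),\tag{2}$$

where $\lambda$ ranges over convex weights on $S$. The maximizers are the weights supported on the boundary and having barycenter $\operatorname{cen}S$. The radius is a convex function of the positions of the points. Where $\lambda$ is unique, the gradient of (2) with respect to $z$ is $2\lambda_z(z-\operatorname{cen}S)$.

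The following is Theorem 2 of [9], with the objective function of Corollary 1 there; see also [6].

**Lemma 1.** *Planar point sets can be preprocessed separately, each in near-linear time, so that the smallest disk containing the union of any $O(\log n)$ of them can be found in expected time $\tilde O(1)$.*

By storing sorted lists in balanced trees, we can therefore find the smallest disk containing $O(1)$ prefixes or suffixes of those lists in time $\tilde O(1)$.

A matrix $G$ is *Monge* if $G(i,j)+G(i+1,j+1)\le G(i+1,j)+G(i,j+1)$ for all $i,j$. The row minima of such a matrix can be found by examining a number of entries linear in its perimeter [2].

## 3 Two Moving Points

Let points $p$ and $q$ move with constant velocities $\dot p$ and $\dot q$, under independent time parameters $s$ and $t$. Subscripts $s$ and $t$ denote derivatives. For a circle through $p$ and $q$ with center $c$, we write $m_p=2(p-c)\cdot\dot p$ and $m_q=2(q-c)\cdot\dot q$.

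**Lemma 2.** *Let $a$ be fixed, and suppose that at some moment $apq$ is acute and $|pq|=1$. Let $A,B,C$ be the cotangents of the angles at $a,p,q$, let $\nu$ be the unit normal of $pq$ pointing away from $a$, and let $\xi$ be the logarithm of the squared circumradius. Then*

$$\xi_s=\frac{2Bm_p}{A+B},\qquad \xi_t=\frac{2Cm_q}{A+C},\qquad \xi_{st}=-2\,(Cm_p\,\nu\cdot\dot q+Bm_q\,\nu\cdot\dot p).$$

**Proof:** Take $p=(0,\frac12)$, $q=(0,-\frac12)$, $\nu=(1,0)$, $\dot p=(x_p,y_p)$ and $\dot q=(x_q,-y_q)$. Then $c=(-A/2,0)$, so $m_p=y_p+Ax_p$ and $m_q=y_q+Ax_q$.

If $\theta$ is the angle at $a$, then $\xi/2=\log|pq|-\log\sin\theta-\log2$. Since $\theta=\arg(p-a)-\arg(q-a)$, we have $\theta_{st}=0$. The law of sines gives $\theta_s=(y_p-Bx_p)/(A+B)$ and $\theta_t=(y_q-Cx_q)/(A+C)$. Hence

$$\xi_s/2=y_p-A\theta_s,\qquad \xi_{st}/2=-x_px_q-y_py_q+(1+A^2)\theta_s\theta_t.$$

Expand, using $AB+BC+CA=1$ and its consequence $1+A^2=(A+B)(A+C)$. □

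We next allow the basis to change. Let $S$ be a finite set containing $p(0)$ and $q(0)$, with no four points cocircular. For $0<s,t\le1$, assume that the moving points are distinct from each other and from the points of $S$. Let $X(s,t)$ be the squared radius, and $c$ the center, of the smallest circle around $S\cup\{p,q\}$. Put $\xi=\log X$.

**Lemma 3.** *Let $L,K>0$. Suppose that, whenever $p$ and $q$ are both on the circle, $pq$ has a unit normal $\nu$ such that:*

*(a) no point of $S$ on the circle lies strictly on the side of $pq$ to which $\nu$ points;*

*(b) $(c+L\nu-p)\cdot\dot p\ge0$ and $(c+L\nu-q)\cdot\dot q\ge0$;*

*(c) $X\ge KL\sigma$, where $\sigma=\sqrt X-(p-c)\cdot\nu$.*

*Let $\varphi$ be smooth, with $\varphi'>0$ and $\varphi''\le K\varphi'$ on the range of $\xi$. Then $G=\varphi(\xi)$ satisfies $G(0,0)+G(1,1)\le G(1,0)+G(0,1)$.*

**Proof:** Fix $s>0$ such that $p(s)$ is on no circle through three points of $S\cup\{q(1)\}$. This excludes finitely many values. We show that $G_s$ is nonincreasing in $t$; integrating over $s$ then proves the lemma.

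Finitely many breakpoints divide the range of $t$ into intervals on which $\lambda$ is unique and has constant support. If the support omits $p$ or $q$, then $G_s$ is constant on the interval. Otherwise $m_p,m_q>0$, because $p(0)$ and $q(0)$ are in the disk. Condition (b) says that $\nu\cdot\dot p\ge m_p/(2L)$ and $\nu\cdot\dot q\ge m_q/(2L)$. We claim that

$$\xi_{st}\le-\xi_s\xi_t\,X/(L\sigma).$$

To check this, scale so that $|pq|=1$. If the support has a third point $a$, lemma 2 applies, by (a). Since $X=(1+A^2)/4$, it gives $\xi_s\xi_t=BCm_pm_q/X$ and $\xi_{st}\le-(B+C)m_pm_q/L$. Convexity of the tangent gives $1/B+1/C\ge2\cot(\theta/2)=1/\sigma$, and the claim follows.

If instead $pq$ is a diameter, then $X=\frac14$, $\sigma=\frac12$, $\xi_s=2m_p$ and $\xi_t=2m_q$. In this case

$$\xi_{st}=-2\big(m_pm_q+(\nu\cdot\dot p)(\nu\cdot\dot q)\big)\le-2m_pm_q\big(1+1/(4L^2)\big)\le-2m_pm_q/L,$$

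which is again the claim. In both cases (c) now gives $G_{st}\le(\varphi''-K\varphi')\xi_s\xi_t\le0$.

It remains to consider the breakpoints. We have $G_s=\varphi'\lambda_pm_p/X$, and only $\lambda_p$ can jump. It can do so only when four points, including $p$ and $q$, are on the circle; by the choice of $s$ this does not happen at $t=0$ or $t=1$. The jump in $\lambda$ is then a multiple of the affine dependence among the four points, whose signs alternate around the circle.

By (a), $p$ and $q$ are adjacent, so $\lambda_p$ and $\lambda_q$ jump in opposite directions. But $X$ is convex in $t$, with derivative $\lambda_qm_q$ and $m_q>0$. So $\lambda_q$ jumps up and $\lambda_p$ jumps down. □

## 4 Finding a Strip

In this section and the next, $\alpha\le2$. Scale the input $P$ so that its smallest distance is one, and let $R_0=\operatorname{rad}P$. Fix an optimal cover $D_1,D_2$, with centers $c_1,c_2$ at distance $d$ and radii $R\ge r$. The algorithm generates many covers and returns the cheapest, so it suffices to generate one that is as good as this.

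If $r=0$, it is enough to remove each basis point of $P$ in turn. If $d>4R$, it is enough to sort $P$ by distance from any one of its points and try each prefix as a cluster. So assume $r>0$ and $d\le4R$.

By optimality, $D_1$ is the smallest disk containing $P\setminus D_2$, and symmetrically for $D_2$. We always take their bases from these sets. Also $r\ge\frac12$. Comparison with a single disk gives $R_0^\alpha\ge R^\alpha+r^\alpha$, so

$$R^2+r^2\le R_0^2,\qquad R_0\le(R+r+d)/2\le3R.$$

For the analysis, put the centers on the $x$-axis and let the radical axis of the two circles be $x=0$. Write $c_1=(-h_1,0)$, $c_2=(h_2,0)$ and $e=(1,0)$. The powers of a point $z$ with respect to the circles are

$$\pi_1(z)=|z|^2+2h_1x-\Lambda,\qquad \pi_2(z)=|z|^2-2h_2x-\Lambda,$$

where $\Lambda=R^2-h_1^2=r^2-h_2^2$. Let $\ell=\sqrt{\max(\Lambda,0)}$, so that $\ell\le r$. If the circles cross, they do so at $(0,\pm\ell)$.

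Points of $P\setminus D_2$ have $x<0$, and $c_1$ is in their convex hull, so $h_1>0$. Likewise $h_2>0$. Thus $d=h_1+h_2$ and $d^2>R^2-r^2$. It follows that $d\ge R/2$, since otherwise $R_0^2>7R^2/4$ while $R_0\le5R/4$. So $d$, $R$ and $R_0$ agree up to constant factors.

The *poles* of $D_1$ and $D_2$ are $c_1-Re$ and $c_2+re$. Let $\delta_k$ be the arc length from the pole of $D_k$ to the nearest point of $P$ on its boundary; this is at most a quarter of the circle. Our scale parameter is

$$\delta=\max(\delta_1,\delta_2,10\ell,1)\le10R.$$

**Lemma 4.** *In time $O(n\log n)$ we can list $O(1)$ directions, one of which makes an angle $O(\delta/R)$ with $e$.*

**Proof:** We list the direction from $a_0$ to $b_0$, where either $a_0b_0$ is a diametral pair of $P$ (in both orders), or $b_0$ is a basis point of $P$ and $a_0$ is a point of $P$ farthest from it. Assume $\delta<R/100$, as otherwise any direction works. Let $a$ and $b$ be the points defining $\delta_1$ and $\delta_2$. We first show that, for some listed pair, $a_0\in D_1$, $b_0\notin D_1$ and $|y(b_0)|=O(\delta)$.

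Suppose $r\le10\delta$. Since $R<R_0$, some basis point $b_0$ of $P$ is outside $D_1$, and $|y(b_0)|\le r$. Its distance to $a$ exceeds $2r$, so its farthest point is in $D_1$.

Suppose $r>10\delta$. Then $|ab|\ge R+d+r-\delta^2/r$. This exceeds $2R$, because $d^2>R^2-r^2$ and $d\ge r/2$ imply $d+0.99r>R$. So no disk of the cover contains both ends of a diametral pair, and we may take $a_0\in D_1$ and $b_0\notin D_1$. Put $t=(b_0-c_2)\cdot e$. Then

$$d^2+r^2+2dt\ge|b_0-c_1|^2\ge(d+r-\delta^2/r)^2.$$

Hence $r-t\le3\delta^2/r$, and $y(b_0)^2\le r^2-t^2\le6\delta^2$.

In either case, let $m=|b_0-c_1|>R$. The direction $e'$ from $c_1$ to $b_0$ is within $O(\delta/R)$ of $e$. Projecting onto $e'$ gives $|a_0b_0|\ge|ab_0|\ge m+R-O(\delta^2/R)$. If $b_0-a_0$ makes an angle $\gamma$ with $e'$, projecting onto it gives $|a_0b_0|\le m\cos\gamma+R$. Therefore $\gamma=O(\delta/R)$. □

Let $\epsilon$ be a sufficiently small absolute constant. In geometric estimates, $O(\cdot)$ hides constants independent of $\epsilon$. We write $o(z)$ for a quantity whose ratio to $z$ tends to zero with $\epsilon$, uniformly over all inputs.

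We try all $O(\log\Phi)$ powers of two $\hat\delta$ between $1$ and $20R_0$. For each, lemma 4 lets us try $O(\epsilon^{-2})$ directions. For some choice, $\delta\le\hat\delta<2\delta$ and the direction is within $\epsilon^2\hat\delta/R_0$ of $e$.

Let $x'$ be the coordinate in the chosen direction, and put $w=\epsilon\hat\delta^2/R_0$. We sort $P$ by $x'$ and try every prefix as a cluster; we call this the *sweep*. We then process every nonempty strip of the form $(j-1)w\le x'\le(j+2)w$ with $j$ an integer. Each point is in at most four strips.

A strip divides $P$ into the set $S_1$ to its left, the set $U$ inside it, and the set $S_2$ to its right. Call the strip *correct* if $\hat\delta$ and the direction are as above, and the origin of our analysis lies in its middle third.

**Lemma 5.** *For a correct strip, $S_k\subset D_k$, and $\pi_k\le O(\epsilon\delta^2)$ on $S_k\cup U$. Every point of $U$ has $|x|=O(\epsilon\delta^2/d)$ and $y^2\le\ell^2+O(\epsilon\delta^2)$.*

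**Proof:** Every point of $P$ has $\pi_1\le0$ or $\pi_2\le0$, so $y^2\le\ell^2+2d|x|$. In particular $|y|\le\delta+d|x|/\delta$. Measure $x'$ from our origin. The direction is in error by $O(\epsilon^2\delta/d)$, so

$$|x'-x|=O(\epsilon^2)\,(|x|+\delta^2/d).$$

The strip contains $|x'|\le w$ and is contained in $|x'|\le2w$, where $w=\Theta(\epsilon\delta^2/d)$. Hence $x<0$ on $S_1$, $x>0$ on $S_2$, and $|x|=O(w)$ on $U$. The remaining claims follow from $\pi_1-\pi_2=2dx$ and the bound on $y^2$. □

## 5 Searching a Strip

We spend expected time $\tilde O(|U|)$ on each strip, and show that a correct strip, or else the sweep, yields an optimal cover. There is one case for each term in the definition of $\delta$.

By lemma 5, points of $U$ have $|x|=o(\delta)$ and $|y|\le\delta/9$. So if $\delta=1$ then $|U|\le1$, and the sweep succeeds. It also succeeds if the correct strip is empty.

Next, for $k=1,2$, we sort the points $z\in U$ by $\operatorname{rad}(S_k\cup\{z\})$, and try $S_k$ together with each prefix as a cluster.

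**Lemma 6.** *If the strip is correct and $\delta=\delta_k$, then $U\cap D_k$ is one of these prefixes.*

**Proof:** Let $\rho$ be the radius of $D_k$, and put $\omega=\delta/\rho\le\pi/2$. Consider the open cone $\Gamma$ with apex $c_k$ and half-angle $\omega$, pointing toward the other center. By the definition of $\delta_k$, the opposite cone $-\Gamma$ contains no point of $P\cap\partial D_k$. Every point of $U$ not interior to $D_k$ lies in $\Gamma$, because it has $|y|\le\omega\rho/9$ and $|x|=o(\rho)$, and $h_k>0$.

If $z\in U\cap D_k$ then $\operatorname{rad}(S_k\cup\{z\})\le\rho$. We must show that this radius exceeds $\rho$ for $z\in U\setminus D_k$. That is immediate if $D_k$ has a basis in $S_k$.

Otherwise its basis contains a point $q\in U$, and $q\in\Gamma$. The antipode of $q$ is in $-\Gamma$, so it is not a point of $P$. Hence the basis has two more points $a_1,a_2$, and their minor arc contains that antipode. Since its endpoints avoid $-\Gamma$, this arc contains all of $-\Gamma\cap\partial D_k$. A minor arc does not contain the antipodes of its endpoints, so $a_1,a_2\notin\Gamma$. Therefore $a_1,a_2\in S_k$.

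For $z\in U\setminus D_k$, the center $c_k$ is now a convex combination of $a_1,a_2,z$ with positive weight on $z$. By (2), $\operatorname{rad}\{a_1,a_2,z\}>\rho$. □

From now on assume that the strip is correct and that $\delta=10\ell$. We rotate coordinates about our origin to align them with the strip, and drop the primes. This moves each center by $o(\ell)$, and $\ell=O(d)$. Points of $U$ have $|x|=O(\epsilon\ell^2/d)$ and $|y|\le(1+O(\epsilon))\ell$. By the formulas for $\pi_k$, those outside $D_1\cap D_2$ have $|y|=(1+O(\epsilon))\ell$.

**Lemma 7.** *If $z\in U\setminus D_2$ and $z'\in U\setminus D_1$ lie on the same side of the $x$-axis, then $z$ is strictly to the left of $z'$.*

**Proof:** Say both are above the axis. Let $m$ be their midpoint and let $\Delta=z'-z$. Then $(m-c_1)\cdot\Delta>0$ and $(c_2-m)\cdot\Delta>0$. Here

$$m-c_1=(h_1+o(d),\ \ell+o(\ell)),\qquad c_2-m=(h_2+o(d),\ -\ell+o(\ell)).$$

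A positive combination of these vectors equals $(d+o(d),0)$, so $\Delta_x>0$. □

If all of $U\setminus(D_1\cap D_2)$ lies on one side of the axis, the sweep therefore succeeds. So assume that the extreme ordinates $y_{\max}$ and $y_{\min}$ of $U$ are $\pm(1+O(\epsilon))\ell$.

Call a set in the convex hull of $S_k\cup U$ *$k$-large* if its squared radius is at least $\operatorname{rad}(S_k\cup U)^2-\sqrt\epsilon\,\hat\delta^2$. The algorithm can test this condition. Since $S_k\cup U$ contains a basis of $D_k$, lemma 5 and (1) show that:

- any such set containing a basis of $D_k$ is $k$-large;
- every $k$-large set has center within $o(\ell)$ of $c_k$, and squared radius within $o(\ell^2)$ of that of $D_k$.

In particular, the centers of the sets $S_k\cup U$ give estimates of $h_1$ and $h_2$ with error $o(d)$, and $(y_{\max}-y_{\min})/2=\ell+o(\ell)$. So we can compute numbers $K_1,K_2>0$ with

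$$K_k\ell=h_k+d/10+o(d).$$

We prune $U$ in two steps. First we keep only the set $U^+$ of points with $y\ge y_{\max}-\sqrt\epsilon\,\hat\delta$, and the set $U^-$ of points with $y\le y_{\min}+\sqrt\epsilon\,\hat\delta$. Second, we discard $z\in U^+$ if there is another point $z+\Delta\in U^+$ with

$$\Delta_y\ge K_2\Delta_x\quad\text{and}\quad\Delta_y\ge-K_1\Delta_x.$$

We treat $U^-$ in the mirror-image way. The second step is a planar maxima computation in skew coordinates, and takes time $\tilde O(|U|)$.

**Lemma 8.** *For each discarded point $z$ there is a retained point that is strictly farther than $z$ from $c_1$, from $c_2$, and from the center of every $1$-large or $2$-large set.*

**Proof:** Let $c$ be any of these centers. Suppose $z$ is discarded in the first step, and say $y(z)\ge0$. The squared distance from $c$ to the top point of $U$ exceeds that to $z$ by at least $(1-o(1))\sqrt\epsilon\,\hat\delta\ell-O(\epsilon\ell^2)$, which is positive.

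In the second step, let $m$ be the midpoint of $z$ and $z+\Delta$. The ordinate of $m-c$ is $\ell+o(\ell)$, and its abscissa is between $-h_2-o(d)$ and $h_1+o(d)$. The inequalities defining the step give $(m-c)\cdot\Delta>0$, whatever the sign of $\Delta_x$. So $z+\Delta$ is farther from $c$ than $z$.

Repeating these replacements increases the distance from $c_1$, so it ends at a retained point. □

No basis point of $D_1$ or $D_2$ is discarded, since its replacement would be outside both disks.

List the retained points of $U^+$ from left to right as $p_1,\dots,p_m$, and those of $U^-$ as $q_1,\dots,q_{m'}$. Each difference $\Delta=p_{i+1}-p_i$ satisfies

$$\Delta_x>0,\qquad-K_1\Delta_x<\Delta_y<K_2\Delta_x,\tag{3}$$

and the mirror image holds for the $q_j$.

For $0\le i\le m$ and $0\le j\le m'$, form one cluster from $S_1$, $p_1,\dots,p_i$ and $q_1,\dots,q_j$. Form the other from $S_2$ and the remaining retained points. Let $X(i,j)$ and $Y(i,j)$ be their squared radii; lemma 1 evaluates these in time $\tilde O(1)$.

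The *window* is the set of entries whose first cluster is $1$-large and whose second is $2$-large. By lemma 8, every entry of the window gives a cover of $P$. By lemma 7, some entry has its clusters inside $D_1$ and $D_2$. Those clusters contain the two bases, so this entry is in the window and is optimal.

Write $f=X^\beta$ and $g=Y^\beta$, and let $\tau$ be the cost of any entry of the window. In the window, $f$ varies by $o(\ell^2R^{\alpha-2})$ and $g$ by $o(\ell^2r^{\alpha-2})$. Both are $o(r^\alpha)$, because $\alpha\le2$. Hence $f$ and $\tau-g$ are $(1+o(1))R^\alpha$, while $g$ and $\tau-f$ are $(1+o(1))r^\alpha$. Define

$$G_0=\log g-\log(\tau-f),\qquad G_1=\log\frac f{\tau-f}+\log\frac g{\tau-g}.$$

Each of these is negative exactly when $f+g<\tau$, and comparing two entries of either is an algebraic operation. Let $Z=R^2/r^2$.

**Lemma 9.** *Consider a rectangle of entries in the window, avoiding the first and last rows and columns of the matrix. If $Z\ge2$, then $G_0$ is Monge on it. If $Z\le2$, then $G_1$ is Monge on it.*

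**Proof:** Consider rows $i,i+1$ and columns $j,j+1$. We apply lemma 3 to the first cluster, with $p$ moving from $p_i$ to $p_{i+1}$, with $q$ moving from $q_j$ to $q_{j+1}$, and with $L=6d/5$. All intermediate sets are $1$-large. The estimates below survive small perturbations and the Monge inequality passes to limits, so we may assume that no four points are cocircular.

Suppose that $p$ and $q$ are on the circle. Let $\nu$ be the normal of $pq$ pointing right; its angle with the $x$-axis is $O(\epsilon\ell/d)$.

The center is below all the upper points and above all the lower ones. So a point of the right-hand arc is either above the center and to the right of $p$, or no higher than the center and to the right of $q$. The cluster has no such point, which proves (a).

Next,

$$c+L\nu-p=(h_2+d/5+o(d),\ -\ell+o(\ell)).$$

By (3), its inner product with $\dot p=\Delta$ is at least $(d/10-o(d))\Delta_x$. The same holds for $q$, which proves (b).

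Finally,

$$\sigma=\frac{|pq|^2}{4\big(\sqrt X+(p-c)\cdot\nu\big)}=(1+o(1))\frac{\ell^2}{R+h_1}=(1+o(1))(R-h_1).$$

From $2dh_1=d^2+R^2-r^2$ we get $2d(R-h_1)=r^2-(R-d)^2\le r^2$. Thus $L\sigma\le(0.6+o(1))r^2$, and (c) holds with $K=1.6Z$.

For the second cluster we exchange left and right, moving from $p_{i+2}$ to $p_{i+1}$ and from $q_{j+2}$ to $q_{j+1}$. Reversing both indices preserves the Monge inequality. Now $2d(r-h_2)=R^2-(r-d)^2\le R^2$, so lemma 3 applies with $K=1.6/Z$.

It remains to bound $\varphi''/\varphi'$ for the terms of $G_0$ and $G_1$, viewed as functions of $\log X$ or $\log Y$.

Let $Z\ge2$. For $\log g$ the ratio is zero. For $-\log(\tau-f)$ it is

$$\beta\Big(1+\frac f{\tau-f}\Big)\le(1+o(1))(1+Z)\le1.6Z.$$

Let $Z\le2$. For the two terms of $G_1$ the ratios are

$$\frac{\beta f}{\tau-f}=(1+o(1))\beta Z^\beta\le1.6Z,\qquad \frac{\beta g}{\tau-g}=(1+o(1))\frac{\beta Z^{1-\beta}}Z\le\frac{1.6}Z,$$

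where we used $\beta Z^{1-\beta}\le\beta\exp(1-\beta)\le1$. In each case both terms are Monge, and so is their sum. □

**Theorem 1.** *For fixed rational $0<\alpha\le2$, we can cover $n$ planar points of spread $\Phi$ by two disks minimizing $r_1^\alpha+r_2^\alpha$ in expected time $O(n\log^{O(1)}n\,\log\Phi)$, on a real RAM with constant-degree algebraic operations.*

**Proof:** We must find the cheapest entry of the window. We scan the first and last rows and columns directly.

As either index grows, $X$ is nondecreasing and $Y$ is nonincreasing. So the window meets each row in an interval, which we find by binary search, and the endpoints of these intervals move monotonically. Split each interval, without its boundary columns, into maximal dyadic intervals. The rows using a given dyadic interval form at most two contiguous ranges. This divides the window into rectangles of total perimeter $\tilde O(|U|)$.

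In each rectangle, all rows are initially live. Choose a random live row, and scan it to find its minimum cost $\tau$. Compute the row minima of $G_0$, and keep only those live rows in which a negative entry is found. Repeat until no row is live, and then do the same with $G_1$.

A surviving row has a smaller minimum than the chosen row, so the expected number of rounds is $O(\log n)$, whether or not the matrix is Monge. By lemma 9, for a correct strip one of the two searches finds the minimum of the rectangle.

For other strips the procedure may fail. We abandon any search that meets an undefined quantity or a nonpositive $K_k$. We test the one cover returned by each strip against all of $U$, and discard it if it misses a point. It contains $S_1$ and $S_2$ by construction.

Each strip thus takes expected time $\tilde O(|U|)$, each direction takes $\tilde O(n)$, and there are $O(\log\Phi)$ directions in all. □

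## 6 Exponents Greater than Two

Now let $\alpha>2$. We build an instance close to a fixed pair of disks. Let

$$u=(0,1),\quad v=(0,-1),\quad a=(-\kappa_1,0),\quad b=(\kappa_2,0),$$

where $\kappa_1,\kappa_2>1$. Let $D_1$ and $D_2$ be the circumdisks of the acute triangles $auv$ and $buv$. Their centers are $c_1=(-h_1,0)$ and $c_2=(h_2,0)$, with $h_k=(\kappa_k-1/\kappa_k)/2$. Their radii are $R=(\kappa_1+1/\kappa_1)/2$ and $r=(\kappa_2+1/\kappa_2)/2$. Put $F_0=R^\alpha+r^\alpha$.

Let $p(s)=u+s(1,\mu)$ and $q(t)=v+t(1,-\mu)$. Let $f_1(s,t)$ and $f_2(s,t)$ be the $\alpha$th powers of the circumradii of $apq$ and $bpq$. Apply lemma 2, rescaled for a chord of length two. At $s=t=0$, the logarithms $\xi$ and $\xi'$ of the two squared circumradii satisfy

$$\xi_s=\frac{h_1+\mu}{\kappa_1R},\quad\xi_{st}=-R\,\xi_s,\qquad\xi'_s=\frac{\mu-h_2}{\kappa_2r},\quad\xi'_{st}=r\,\xi'_s.$$

We choose $\mu\in(-h_1,h_2)$ so that the first derivatives of $f_1$ and $f_2$ cancel. They then equal $V$ and $-V$, where

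$$V=\frac{\beta(h_1+h_2)}{\kappa_1R^{1-\alpha}+\kappa_2r^{1-\alpha}}.$$

The mixed derivatives are $M_1=V^2R^{-\alpha}-VR$ and $M_2=V^2r^{-\alpha}-Vr$. Let $M=M_1+M_2$.

**Lemma 10.** *There are rational $\kappa_1,\kappa_2>1$ for which $M>0$, and for which $\{D_1,D_2\}$ is the only cover of $D_1\cup D_2$ by two disks with cost at most $F_0$.*

**Proof:** Fix $\kappa_2$ with $1<\kappa_2^2<\alpha-1$, and let $\kappa_1\to\infty$. Since $\alpha>2$, we have $\kappa_1R^{1-\alpha}\to0$. Therefore $V/R\to\beta r^{\alpha-1}/\kappa_2$, and

$$\frac M{VR}\to\frac\beta{\kappa_2r}-1=\frac\alpha{\kappa_2^2+1}-1>0.$$

Let $E_1,E_2$ be a cover with cost at most $F_0$. When two closed sets cover a circle, one of them contains two antipodal points. So we may assume that $E_1$ contains a diameter of $D_1$. Its squared radius is at most $R^2+O(R^{2-\alpha})$, so by (1) its Hausdorff distance from $D_1$ tends to zero.

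The disk $D_1$ lies in the halfplane $x\le1/\kappa_1$. So, for large $\kappa_1$, the points $(h_2,\pm r)$ are not in $E_1$. Then $E_2$ contains a diameter of $D_2$, and the cost bound forces $E_1=D_1$ and $E_2=D_2$. □

Fix these constants. For every $\zeta>0$ there is a finite set of *anchors*, each interior to $D_1$ or $D_2$, such that any cover of the anchors with cost at most $F_0$ is within $\zeta$ of $D_1,D_2$ in some order. For if not, take increasing finite sets with dense union, and a counterexample for each. We may replace an unused disk by a single anchor, so the counterexamples are bounded. A subsequence then converges to a cover contradicting lemma 10.

**Theorem 2.** *Fix a rational $\alpha>2$. Let $A_i,B_j$ $(0\le i,j<n)$ and $C_k$ $(|k|<n)$ be integers of absolute value at most $W$. In time $n\log^{O(1)}(nW)$ we can construct $O(n+\log W)$ points, with integer coordinates bounded by $(nW)^{O(1)}$, such that $\min_{i,j}(A_i+B_j+C_{i-j})$ can be read from the least value of $r_1^\alpha+r_2^\alpha$ over covers of the points by two disks.*

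**Proof:** Let $\epsilon$ now be a sufficiently small constant times $1/(n^4W)$. The instance consists of $b$, three sequences encoding the input, some guards, and anchors.

*The sequences.* Allow $a$ to move to $a(\theta,\varrho)=c_1-(R+\varrho)(\cos\theta,\sin\theta)$. To second order in $\theta,s,t$, and to first order in $\varrho$,

$$f_1\approx R^\alpha+V(s+t)+Q_1(s^2+t^2)+M_1st+J\theta(s-t)+H\varrho,$$

$$f_2\approx r^\alpha-V(s+t)+Q_2(s^2+t^2)+M_2st,$$

for constants $Q_1,Q_2,J,H$. Here we have used the symmetry $(\theta,s,t)\mapsto(-\theta,t,s)$, and the fact that moving $a$ along $\partial D_1$ leaves the circle through $a,u,v$ unchanged.

We have $H>0$ because $auv$ is acute. We have $J\ne0$ by the formula for $\xi_s$ in lemma 2: moving $a$ along the circle changes the cotangent at $u$ at a nonzero rate, and fixes the positive cotangent at $a$.

For $0\le i,j\le n$ and $|k|<n$, include the points

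$$p_i=p(\epsilon i+\epsilon^2z_i),\qquad q_j=q(\epsilon j+\epsilon^2z'_j),\qquad a_k=a\Big(\frac{\epsilon Mk}J,\ \frac{\epsilon^2M}H\Big(\frac{C_k}{8W}-\frac{k^2}2\Big)\Big).$$

The offsets are defined by $z_0=0$ and

$$V(z_{i+1}-z_i)=Q_1i^2+Q_2(i+1)^2+\tfrac12Mi^2+M_2\big(i+\tfrac12\big)-\frac{MA_i}{8W},$$

and in the same way for $z'_j$, using $B_j$. They are $O(n^3)$.

For $0\le i,j<n$, the *regular pair* $(i,j)$ consists of the largest of the circumdisks of the triangles $a_kp_iq_j$, and the circumdisk of $bp_{i+1}q_{j+1}$. Let $F(i,j)$ be its cost. In the expansion of $f_1$, the terms depending on $k$ are $\epsilon^2M$ times

$$k(i-j)-\frac{k^2}2+\frac{C_k}{8W}=\frac{(i-j)^2}2-\frac{(k-i+j)^2}2+\frac{C_k}{8W}.$$

Since $M>0$, they are largest at $k=i-j$. The resulting term $-\epsilon^2Mij$ cancels the terms $\epsilon^2M_1ij$ and $\epsilon^2M_2ij$. The offsets cancel everything else that does not involve the input, leaving

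$$F(i,j)=F_0-2V\epsilon+\frac{\epsilon^2M}{8W}(A_i+B_j+C_{i-j})+O(\epsilon^3n^4).\tag{4}$$

*The guards.* These prevent one disk from taking all the $p_i$ or all the $q_j$. Let the linear functionals $\Lambda_1$ and $\Lambda_2$ be the derivatives of $(\operatorname{rad}\{a,u,v\})^\alpha$ and $(\operatorname{rad}\{b,u,v\})^\alpha$ with respect to $u$. They are positive multiples of the inner products with $u-c_1$ and $u-c_2$, so they are independent. On $(1,\mu)$ they take the values $V$ and $-V$.

Define vectors $w_1$ and $w_2$ by requiring $(\Lambda_1,\Lambda_2)$ to equal $(-V,2V)$ and $(2V,-V)$ on them, respectively. Fix a constant $\eta$ so small that $u+\eta w_k$ is interior to $D_k$ and outside the other disk, for $k=1,2$. Choose $\epsilon$ so that $\eta/\epsilon$ is a power of two. Include the guards

$$p_0+\gamma w_1\quad\text{and}\quad p_n+\gamma w_2,\qquad\gamma=\epsilon/2,\ \epsilon,\ 2\epsilon,\ \dots,\ \eta.$$

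The *upper chain* runs inward through the first family of guards, then through $p_0,\dots,p_n$, then outward through the second family. Build a *lower chain* from the $q_j$, using the reflected directions.

Finally add anchors. We take $\zeta$ so small that a disk within $\zeta$ of $D_2$ misses fixed neighborhoods of $a$, of $u+\eta w_1$, and of its reflection. We require the same of $D_1$ with $b$ and $u+\eta w_2$.

*Every regular pair is a cover.* Its disks are within $O(\epsilon n)$ of $D_1$ and $D_2$, so they contain the anchors and the appropriate outermost guards. The first disk contains every $a_k$, because the circumdisks of the triangles $a_kp_iq_j$ are nested on the left of $p_iq_j$, in order of radius.

The direction $(1,\mu)$ points strictly out of $D_1$ and into $D_2$ at $u$. So the first disk contains $p_0,\dots,p_i$, and the second contains $p_{i+1},\dots,p_n$. The same holds for the lower chain. The remaining guards are covered by convexity.

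*No cover is cheaper than the best regular pair.* By (4), an optimal cover costs less than $F_0$, so it is within $\zeta$ of $D_1,D_2$. Its first disk therefore contains all the $a_k$ and the start of each chain. Its second contains $b$ and the end of each chain. So each chain has consecutive points $z,z'$, with $z$ in the first disk and $z'$ in the second.

If these pairs are $p_i,p_{i+1}$ and $q_j,q_{j+1}$, the cost is at least $F(i,j)$, because all the triangles in the definition of $F$ are acute.

Otherwise, give a consecutive pair of the upper chain the value $\Lambda_1(z-u)+\Lambda_2(z'-u)$, and use the mirror-image definition below. This value is $-V\epsilon+O(\epsilon^2n^2)$ for a pair $p_i,p_{i+1}$. It is $-V\epsilon/2$ for a pair containing one guard, and zero for a pair of guards.

The function $\operatorname{rad}^\alpha$ of three points is convex, so it lies above its tangents at $(a,u,v)$ and $(b,u,v)$. Also $a_0$ is within $O(\epsilon^2)$ of $a$. The cost is therefore at least $F_0-O(\epsilon^2)$ plus the values of the two pairs, and hence at least

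$$F_0-\tfrac32V\epsilon-O(\epsilon^2n^2).$$

This exceeds (4), so the optimal cost is $\min_{i,j}F(i,j)$.

Rounding the coordinates to multiples of $\epsilon^3$ changes the optimal cost by $O(\epsilon^3)$. It requires only $O(\log nW)$ bits of our algebraic constants. The total error in (4) is below $\epsilon^2M/(32W)$, so the cost determines the desired minimum. Scaling makes the coordinates integers. □

**Corollary 1.** *Fix a rational $\alpha>2$. Suppose that optimal covers of $n$ points with polynomially bounded integer coordinates can be found in time $O(n^\gamma)$, where $\gamma\ge1$. Then, for polynomially bounded integer sequences, we can test whether $a_i+b_j\le c_{i+j}$ for all $i,j$ in time $\tilde O(n^\gamma)$, and can compute a $(\min,+)$-convolution in time $\tilde O(n^{1+\gamma/2})$.*

**Proof:** For the test, negate $a$ and $b$, reverse $b$, shift the indices of $c$, and apply theorem 2. Cygan et al. [8, Theorem 7] show that a test taking time $T(n)$ gives a convolution algorithm taking time $\tilde O(nT(\sqrt n))$. □

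## 7 Conclusions

For points of polynomial spread, two disks of minimum total area can be found in near-linear time. Raising the exponent by any fixed amount makes the problem at least as hard as the convolution test. The change comes from covers in which a small disk protrudes from a much larger one.

We have not removed the factor $\log\Phi$. The obstacle is that a point near the line of centers can take part in a strip search at many scales. For $\alpha>2$ we have no matching upper bound, and it would be interesting to know whether the new subquadratic algorithms for convolution extend to these covers. We also do not know which exponents are easy for two balls in three dimensions, where the boundaries meet in a circle and the matrix of partitions has no evident analogue.
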